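\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}

\title{Exact reconstruction from spiky measurements\\ for every convex regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimizing a convex function $f$ recovers a vector $x_0\in\R^n$ from about $\delta(f,x_0)=\E\dist^2(G,\partial f(x_0))$ gaussian measurements. Lecu\'e and Mendelson showed that this breaks down when the measurement vectors have iid heavy-tailed coordinates, already for the $\ell_1$ norm and a $1$-sparse vector. We show that the loss can be avoided for {\it every} convex function. If the coordinates are independent and have a bounded moment of some order $q>2$, then $N\gtrsim\delta(f,x_0)+1$ measurements suffice for exact reconstruction, by a linearly convergent procedure that uses $f$ only through polynomially many evaluations of its proximal map. With noisy data the procedure attains the gaussian error rate, and for that two moments are enough.

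Both hypotheses are needed. With fewer than two moments, stable reconstruction can be impossible for any procedure and any prescribed number of measurements, even though $\delta(f,x_0)\leq 6$. With dependent coordinates the gaussian number of measurements still suffices, but exponentially many evaluations of the proximal map may be required.
\end{abstract}

Suppose that an unknown vector $x_0\in\R^n$ is seen only through $N\ll n$ linear measurements $\inr{X_i,x_0}$, where $X_1,\ldots,X_N$ are independent copies of a random vector $X$. The structure of $x_0$ is usually encoded in a convex function $f$: the $\ell_1$ norm in some basis, the nuclear norm, a total variation, or the indicator of a shape constraint. Writing $\Gamma=N^{-1/2}\sum_{i=1}^N\inr{X_i,\cdot}e_i$, the standard recovery procedure is
\begin{equation}\label{eq:program}
\argmin\big(f(t):\Gamma t=\Gamma x_0\big).
\end{equation}
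For gaussian measurements, its performance is governed by a single parameter. Throughout, convex functions are proper and lower semicontinuous with values in $(-\infty,\infty]$, and $G$ is a standard gaussian vector in $\R^n$.

\begin{Definition}\label{def:delta}
The gaussian complexity of a convex function $f$ at $t\in\R^n$ is
$$
\delta(f,t)=\E\dist^2\big(G,\partial f(t)\big),
$$
where $\partial f(t)$ is the subdifferential and $\dist$ is the Euclidean distance. The proximal maps of $f$ are
$$
P_\lambda(z)=\argmin_{t\in\R^n}\Big(\frac12\norm{t-z}_2^2+\lambda f(t)\Big),\qquad \lambda>0.
$$
\end{Definition}

\begin{Theorem}[\cite{CRPW,ALMT}]\label{thm:gaussian}
There are absolute constants $c_0,c_1$ such that if $X=G$ and $N\geq c_0(\delta(f,x_0)+1)$, then $x_0$ is the unique solution of \eqref{eq:program} with probability at least $1-2\exp(-c_1N)$.
\end{Theorem}

For a suitable multiple of the $\ell_1$ norm and a $d$-sparse vector, $\delta(f,x_0)\lesssim d\log(en/d)$. If $f$ is replaced by the indicator of $\{f\leq f(x_0)\}$, then $\delta$ becomes the statistical dimension of the descent cone of $f$ at $x_0$, which is the location of the gaussian phase transition of \eqref{eq:program} \cite{ALMT}. Theorem~\ref{thm:gaussian} extends to subgaussian measurement vectors \cite{MPT,Tropp}, and in that case the reconstruction can also be carried out by projected gradient steps \cite{ORS}.

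Heavier tails are a different matter. Lecu\'e and Mendelson constructed a `spiky' ensemble with the following property.

\begin{Theorem}[\cite{LMnote}; see also \cite{LM}]\label{thm:LM}
There are absolute constants $c_0,c_1,c_2$ such that if $n\geq c_0$ and $N\leq c_1(n/\log n)^{1/4}$, one can find a symmetric random variable $x$ with $\norm{x}_{L_2}=1$ and $\norm{x}_{L_4}\leq c_2$ for which the following is true. If the coordinates of $X$ are independent copies of $x$, then with probability at least $1/2$,
$$
\Gamma e_1\in{\rm absconv}(\Gamma e_j:j\neq1).
$$
\end{Theorem}

Thus basis pursuit needs a power of $n$ measurements where $\log n$ gaussian ones would do. A better choice of $f$ does not help. Given any convex $f$, let $x_0$ maximize it over $\{\pm e_j\}$. Then $f\leq f(x_0)$ on the whole unit ball of $\ell_1^n$, and by symmetry \eqref{eq:program} fails to recover $x_0$ with probability at least $1/2$.

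This leaves open whether the gaussian theory itself, and not only the program \eqref{eq:program}, depends on light tails. {\it Is $\delta(f,x_0)$ still a sufficient number of measurements when $X$ is spiky, whatever $f$ may be? And can $x_0$ then be found efficiently, given the proximal maps of $f$?}

The known results either restrict the structure or lose in the number of measurements. Basis pursuit works with the gaussian number of measurements if roughly $\log n$ moments are well behaved \cite{LM,DLR,AK}, and there are similar estimates for norms with an unconditional structure \cite{Men}. For sparse vectors and low rank matrices, fewer moments are needed if the data are truncated or the gradients are estimated robustly \cite{FWZ,Wei,LLC}. For a general $f$, the small ball method replaces $\delta$ by a Rademacher complexity that depends on the law of $X$ \cite{Tropp,LMreg}. This costs a logarithmic factor for subexponential measurements \cite{SBR} and a power of $n$ in Theorem~\ref{thm:LM}; see also \cite{BCS,FXZT} on restricted eigenvalues under heavy tails. The universality laws of \cite{OT} apply to general cones and to independent entries with more than four moments, but their error terms grow with $n$, so they say nothing when $\delta$ is very small compared with $n$. Elliptically symmetric measurements are treated in \cite{GMW}. Closest in spirit is the work of Bartl and Mendelson \cite{BM}, who showed that learning in a convex class is governed by gaussian rather than Rademacher complexities, even under heavy tails. Their procedure is built on generic chaining and is not meant to be computationally efficient.

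The main result of this article answers both questions affirmatively. It holds for a class of measurement vectors that allows some dependence between the coordinates.

\begin{Definition}\label{def:regular}
Let $0<\beta\leq1$. A random vector $X=(x_1,\ldots,x_n)$ is $\beta$-regular if its law is invariant under changes of the signs of its coordinates, and $\norm{x_j}_{L_1}\geq\beta$ and $\norm{x_j}_{L_2}\leq1$ for every $j$.
\end{Definition}

We allow noise. The data are $(X_i,Y_i)_{i=1}^N$ with $Y_i=\inr{X_i,x_0}+\xi_i$, where $(X_i,\xi_i)$ are independent copies of $(X,\xi)$, and $\xi$ is independent of $X$ and satisfies $\E|\xi|\leq\sigma$. The procedure, which is defined in \eqref{eq:U} and \eqref{eq:v} below, is randomized. It receives the data, the numbers $\beta$ and $\sigma$, a radius $R>0$, and access to the proximal maps of $f$. It produces a sequence that converges to a vector $\hat x$.

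\vskip0.4cm
\noindent{\bf Theorem A.} {\it There are constants $c_0,\ldots,c_3$ depending only on $\beta$ with the following property. Let $X$ be $\beta$-regular and let $f$ be any convex function on $\R^n$. Fix $x_0,x_*\in\R^n$ with $\norm{x_*}_2\leq R$, and $u\geq1$. If $N\geq c_0(\delta(f,x_*)+u)$, then with probability at least $1-e^{-u}-\Lambda e^{-c_1N}$,
$$
\norm{\hat x-x_0}_2\leq c_2\Big(\norm{x_*-x_0}_2+\sigma\sqrt{\frac{\delta(f,x_*)+u}{N}}\Big).
$$
One may always take $\Lambda=c_3\log(2+R/\sigma)$. If $\max_j\norm{x_j}_{L_q}\leq\kappa$ for some $q>2$, one may instead take a constant $\Lambda$ that depends only on $\beta,q$ and $\kappa$. In that case, if $\sigma=0$, $\norm{x_0}_2\leq R$ and $N\geq2c_0(\delta(f,x_0)+1)$, then
$$
P(\hat x=x_0)\geq1-e^{-N/2c_0}-\Lambda e^{-c_1N}.
$$}

The cost of computing $\hat x$ to accuracy $\eps$ is $O(T(N+T))$ evaluations of a proximal map and as many multiplications by an $N\times n$ matrix, where $T=O(\log(2+R/\eps))$ and the constants depend only on $\beta$.

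Theorem~A covers every $X$ with independent, mean-zero, variance one coordinates satisfying $\norm{x_j}_{L_q}\leq\kappa$ for some $q>2$. Indeed, subtracting the measurements in pairs replaces $X$ by $(X_1-X_2)/\sqrt2$ and $\sigma$ by $\sqrt2\sigma$, and the new vector is $\beta(q,\kappa)$-regular by H\"older's inequality. The same device works under two moments if $\norm{x_j}_{L_1}$ is bounded below. In particular, the theorem applies to the ensemble of Theorem~\ref{thm:LM}. There, the procedure returns $x_0$ even when another vector fits the data exactly and has no larger value of $f$.

The next two results show that the hypotheses of Theorem~A cannot be dropped. The first concerns the number of moments. Recall that for $0<\alpha<2$, a symmetric $\alpha$-stable variable has moments of all orders $p<\alpha$. A vector with iid coordinates of this kind is invariant under changes of signs and satisfies the small ball property in every direction.

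\vskip0.4cm
\noindent{\bf Theorem B.} {\it Let $0<\alpha<2$, $N\geq1$ and $\sigma>0$. There are $n$, a convex function $f$ on $\R^n$ and a finite set $T\subset2B_2^n$, with $\delta(f,t)\leq6$ for all $t\in T$, that have the following property. If $X$ has iid standard symmetric $\alpha$-stable coordinates and $\xi$ is a centred gaussian variable of variance $\sigma^2$, then for every procedure $\hat x$ there is $x_0\in T$ for which $P(\norm{\hat x-x_0}_2\geq1/6)\geq1/3$.}
\vskip0.4cm

For the same $f$ and $T$ and a $\beta$-regular $X$, Theorem~A gives an error of order $\sigma/\sqrt N$ once $N$ is large. Hence the critical number of moments for the gaussian theory of convex regularization is two.

The second result describes what happens when the coordinates are allowed to be arbitrarily dependent. The data in it are noiseless.

\vskip0.4cm
\noindent{\bf Theorem C.} {\it (1) Let $X$ be isotropic, with $\norm{\inr{X,t}}_{L_q}\leq\kappa\norm{t}_2$ for some $q>2$ and all $t\in\R^n$. There are constants $c_0,c_1,c_2$ depending only on $q$ and $\kappa$, and a procedure that uses $q,\kappa,R$ and the proximal maps of $f$, such that if $\norm{x_0}_2\leq R$ and $N\geq c_0(\delta(f,x_0)+1)$, then $\hat x=x_0$ with probability at least $1-c_1e^{-c_2N}$.

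\smallskip
(2) For every sufficiently large $n$ there is an isotropic vector $X\in\{-1,1\}^n$, with $\norm{\inr{X,t}}_{L_4}\leq3^{1/4}\norm{t}_2$ for all $t$, that has the following property. Let $\log n\leq s\leq n$ and $N\leq\sqrt n/200$. For any randomized procedure whose only access to $f$ is through at most $e^{s/1000}$ evaluations of proximal maps, there are a norm $f$ and a unit vector $x_0$ with $\delta(f,x_0)\leq s$ and $P(\norm{\hat x-x_0}_2\geq1/2)\geq1/2$.}
\vskip0.4cm

Let us outline the proof of Theorem~A. The procedure is a proximal gradient iteration in which the clipped residuals are multiplied by the {\it signs} of the measurement vectors. This device is known in adaptive filtering as the signed regressor \cite{Eweda}. For a fixed starting point it produces a fluctuation that is dominated by gaussian noise, and a proximal map reduces gaussian noise to size $\sqrt\delta$, as in \cite{OH}.

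The difficulty is that exact reconstruction takes infinitely many steps, all based on the same $N$ measurements. The usual remedy is an estimate that holds uniformly on the descent cone, and Theorem~\ref{thm:LM} shows that such an estimate is false. Instead, before each step we add gaussian noise to the current point and denoise it again. The resulting point depends on the data only through a gaussian shift whose squared length is a small multiple of $N$, and a change of measure removes that dependence. Gaussian perturbations play a related role in the PAC-Bayesian arguments of \cite{AC,Oliveira}, and adding noise in order to reuse a sample is the basic idea of \cite{Dwork}. Lastly, one needs to treat all scales at once. We show that for any convex function the rescaled proximal points lie on a $1/2$-H\"older curve, so that Kolmogorov's chaining argument applies when $q>2$.

We end the introduction with the limits of Theorem~A. Like Theorem~\ref{thm:gaussian}, it concerns a fixed $x_0$. It matches the gaussian number of measurements only up to a constant, and we do not know whether exact reconstruction persists at $q=2$. Also, as for the LASSO, the scale of $f$ is a tuning parameter. Lemma~\ref{lem:tuning} below shows that for a finite $f$, some dyadic multiple has a complexity of the order of the gaussian phase transition, and that multiple can be selected from a list using the data.

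\section{Proof of Theorem~A}\label{sec:A}

Let $\psi(s)=\max\{-1,\min\{s,1\}\}$. Let $S\in\{-1,1\}^n$ be the vector of signs of $X$, where a zero coordinate receives an independent random sign, and define $S_i$ from $X_i$ in the same way. Since $X$ is $\beta$-regular, $S$ is uniformly distributed and independent of $(|x_1|,\ldots,|x_n|,\xi)$, and $\E\inr{X,t}^2\leq\norm{t}_2^2$ for every $t$.

Set $\theta=\beta/14$ and $L=24/\beta^2$. For $k\geq0$, put
$$
r_k=(1-\theta)^kR,\qquad M_k=L(r_k+\sigma),\qquad \lambda_k=\frac{6M_k}{\sqrt N},\qquad \tau_k=\frac{64\lambda_k}{\theta},
$$
and $m_k=\lceil2(N+k+1)/\theta^2\rceil$. Define
\begin{equation}\label{eq:U}
U_k(w)=P_{\lambda_k}\Big(w+\frac{M_k}{N}\sum_{i=1}^N\psi\Big(\frac{Y_i-\inr{X_i,w}}{M_k}\Big)S_i\Big).
\end{equation}
The procedure starts from $v_0=0$ and sets
\begin{equation}\label{eq:v}
v_{k+1}=\frac1{m_k}\sum_{l=1}^{m_k}\Pi_kU_k\big(P_{\tau_k}(v_k+\tau_kG_{k,l})\big).
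\end{equation}
Here the $G_{k,l}$ are copies of $G$, independent of each other and of the data, and $\Pi_k$ is the metric projection onto the ball $v_k+r_kB_2^n$. Since $\norm{v_{k+1}-v_k}_2\leq r_k$, the sequence always has a limit $\hat x$, and
\begin{equation}\label{eq:limit}
\norm{\hat x-v_k}_2\leq r_k/\theta.
\end{equation}
This gives the computational cost stated after Theorem~A.

Fix $x_*$ as in the theorem and write
$$
\delta=\delta(f,x_*),\qquad\rho(z)=\dist(z,\partial f(x_*)),\qquad\eta=\norm{x_*-x_0}_2.
$$
As $\delta<\infty$, the set $\partial f(x_*)$ is not empty. The function $\rho$ is convex and $1$-Lipschitz, and $\rho(0)\leq\E\rho(G)\leq\sqrt\delta$. Recall \cite{Moreau} that $P_\lambda$ is $1$-Lipschitz and that $P_\lambda(x_*+\lambda y)=x_*$ for $y\in\partial f(x_*)$. Therefore, for all $a,z\in\R^n$,
\begin{equation}\label{eq:prox}
\norm{P_\lambda(x_*+a+\lambda z)-x_*}_2\leq\norm{a}_2+\lambda\rho(z).
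\end{equation}
Denote by $\gamma$ the law of $G$. The density of $G+a$ with respect to $\gamma$ is $\exp(\inr{a,\cdot}-\norm{a}_2^2/2)$, so by the Cauchy--Schwarz inequality, for every Borel set $B$,
\begin{equation}\label{eq:shift}
P(G+a\in B)\leq\gamma(B)^{1/2}\exp(\norm{a}_2^2/2).
\end{equation}

The first two lemmas describe the mean and the fluctuation of the sum in \eqref{eq:U} when $w$ is fixed.

\begin{Lemma}\label{lem:mean}
Let $h\in\R^n$, let $M>0$ satisfy $M\geq4\beta^{-2}(2\norm{h}_2+\sigma)$, and set
$$
\mu=M\,\E\Big[\psi\Big(\frac{\inr{X,h}+\xi}{M}\Big)S\Big].
$$
Then $\norm{h-\mu}_2\leq(1-\beta/2)\norm{h}_2$.
\end{Lemma}

\proof Fix $j$ and put $W=\xi+\sum_{l\neq j}x_lh_l$. The $j$-th coordinate of $S$ is independent of $(W,|x_j|)$. Averaging over it,
$$
\mu_j=\frac M2\,\E\Big[\psi\Big(\frac{W+|x_j|h_j}{M}\Big)-\psi\Big(\frac{W-|x_j|h_j}{M}\Big)\Big]=h_j\,\E\big[|x_j|A\big],
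$$
where $A$ is a difference quotient of $\psi$, taken to be $1$ if $x_jh_j=0$. We have $0\leq A\leq1$, and $A=1$ when $|W|+|x_jh_j|\leq M$. By Markov's inequality,
$$
P(A\neq1)\leq(2\norm{h}_2+\sigma)/M\leq\beta^2/4.
$$
Hence $1\geq\E[|x_j|A]\geq\beta-\norm{x_j}_{L_2}P(A\neq1)^{1/2}\geq\beta/2$, and so $|h_j-\mu_j|\leq(1-\beta/2)|h_j|$.
\endproof

If $\phi$ is a function of $(X,S,\xi)$, write $\phi^{(i)}=\phi(X_i,S_i,\xi_i)$ and
$$
Z(\phi)=\frac1{\sqrt N}\sum_{i=1}^N\big(\phi^{(i)}S_i-\E[\phi S]\big).
$$

\begin{Lemma}\label{lem:fluct}
(a) If $|\phi|\leq1$ and $s>0$, then $\rho(Z(\phi)/3)\leq\sqrt\delta+\sqrt{2s}$ with probability at least $1-e^{-s}$.

(b) If $0<b\leq1$, then with probability at least $1-e^{-N}$, every $a\in bB_2^N$ satisfies
$$
\rho\Big(\frac13\sum_{i=1}^Na_iS_i\Big)\leq\sqrt\delta+b\sqrt{6N}.
$$
\end{Lemma}

\proof Write $V\preceq V'$ if $\E F(V)\leq\E F(V')$ for every convex $F:\R^n\to[0,\infty)$. By Jensen's inequality, $bG\preceq b'G$ for $0\leq b\leq b'$. Also, $\sum_ia_iS_i\preceq\sqrt{\pi/2}\,\norm{a}_2G$, because a random sign is $\sqrt{\pi/2}$ times the conditional expectation of a standard gaussian variable given its sign.

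Suppose that $V\preceq bG$ with $0<b\leq1$. For $t>0$ the function $e^{t\rho}$ is convex. Since $\E\rho(bG)\leq\sqrt\delta$, gaussian concentration gives $\E e^{t\rho(V)}\leq\exp(t\sqrt\delta+t^2b^2/2)$. Thus
\begin{equation}\label{eq:tail}
P\big(\rho(V)>\sqrt\delta+b\sqrt{2s}\big)\leq e^{-s}.
\end{equation}

(a) Let $(\eps_i)$ be independent random signs. By symmetrization and the contraction principle (see, e.g., \cite{LT}),
$$
Z(\phi)\preceq\frac2{\sqrt N}\sum_{i=1}^N\eps_i\phi^{(i)}S_i\preceq\frac2{\sqrt N}\sum_{i=1}^N\eps_iS_i\preceq\sqrt{2\pi}\,G.
$$
For the middle step, note that $t\mapsto\E_\eps F(\sum_i\eps_it_iS_i)$ is convex on $[-1,1]^N$ and has the same value at all the vertices. Hence $Z(\phi)/3\preceq G$, and \eqref{eq:tail} applies.

(b) Let $\mathcal N$ be a $1/2$-net of $S^{N-1}$ with at most $5^N$ points, so that $B_2^N\subset2\,{\rm conv}(\mathcal N)$. For $a\in\mathcal N$ we have $(2b/3)\sum_ia_iS_i\preceq bG$. Apply \eqref{eq:tail} with $s=3N$ to each of these vectors, take the union bound, and use the convexity of $\rho$.
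\endproof

The next two lemmas will be used to control all the steps of the procedure simultaneously.

\begin{Lemma}\label{lem:path}
Fix $g\in\R^n$, and for $\tau>0$ let $h_\tau=(P_\tau(x_*+\tau g)-x_*)/\tau$. There is a function $p:(0,\infty)\to[0,\rho(g)^2]$ such that
$$
\norm{h_\tau-h_{\tau'}}_2^2\leq|p(\tau)-p(\tau')|\qquad\mbox{for all }\tau,\tau'>0.
$$
\end{Lemma}

\proof The vector $h_\tau$ minimizes
$$
\Phi_\tau(h)=\norm{h-g}_2^2+\frac2\tau\big(f(x_*+\tau h)-f(x_*)\big).
$$
Set $p(\tau)=\norm{g}_2^2-\Phi_\tau(h_\tau)$. Comparison with $h=0$ shows that $p(\tau)\geq0$. If $y\in\partial f(x_*)$, then
$$
\Phi_\tau(h)\geq\norm{h-g}_2^2+2\inr{y,h}\geq\norm{g}_2^2-\norm{g-y}_2^2,
$$
and therefore $p(\tau)\leq\rho(g)^2$. Now let $\tau'<\tau$. The difference quotients of a convex function are monotone, so $\Phi_{\tau'}\leq\Phi_\tau$. By the strong convexity of $\Phi_{\tau'}$,
$$
\Phi_{\tau'}(h_{\tau'})+\norm{h_\tau-h_{\tau'}}_2^2\leq\Phi_{\tau'}(h_\tau)\leq\Phi_\tau(h_\tau),
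$$
which is the claim.
\endproof

\begin{Lemma}\label{lem:chain}
Let $q>2$, and let $X$ be any random vector with $\norm{\inr{X,t}}_{L_q}\leq\kappa'\norm{t}_2$ for all $t$. Let $(y_k)$ be a countable family in $\R^n$ with $\norm{y_k-y_l}_2^2\leq|p_k-p_l|$, where the numbers $p_k$ lie in an interval of length $\eps^2$. Then for every $l$,
$$
\E\sup_k|\inr{X,y_k-y_l}|\leq c(q)\kappa'\eps.
$$
\end{Lemma}

\proof We may assume that the family is finite. For $j\geq0$, divide the interval into $4^j$ equal parts, and choose one index $k$ for each part that contains some $p_k$. For $j=0$ choose $l$. Link each index chosen at level $j\geq1$ to the index chosen in the part of level $j-1$ that contains it. There are at most $4^j$ links at level $j$, and the corresponding differences of vectors have norm at most $2^{1-j}\eps$. Each $y_k-y_l$ is a finite sum of such differences, one per level. Bounding a maximum by an $\ell_q$ norm, the expectation is at most $\sum_{j\geq1}4^{j/q}2^{1-j}\kappa'\eps$. This series converges because $q>2$.
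\endproof

If $X$ is $\beta$-regular and $\max_j\norm{x_j}_{L_q}\leq\kappa$, the inequalities of Khintchine and Minkowski show that Lemma~\ref{lem:chain} applies with $\kappa'=\sqrt q\,\kappa$.

\vskip0.3cm
We now identify the event on which the procedure succeeds. Set
$$
K=\frac{\theta^2N}{36L^2},\qquad K_k=\Big(\frac{\theta r_k}{\lambda_k}\Big)^2=K\Big(\frac{r_k}{r_k+\sigma}\Big)^2,\qquad K_*=\frac{4096(\delta+u)}{\theta^2}.
$$
Choose $c_0$ so that the assumption on $N$ reads $K_*\leq K/4$. Let $k_*$ be the first $k\geq0$ for which $K_k<K_*$ or $\theta r_k<\eta$, and put $k_*=\infty$ if there is none. For $g\in\R^n$, let
$$
w_k(g)=P_{\tau_k}(x_*+\tau_kg),\qquad\phi_{k,g}=\psi\Big(\frac{\inr{X,x_0-w_k(g)}+\xi}{M_k}\Big).
$$
The point $w_k(g)$ does not depend on the data. Consider the sets
$$
B_k=\big\{g\in\R^n:\ \tau_k\rho(g)\leq2r_k\ \mbox{ and }\ \rho(Z(\phi_{k,g})/6)>\sqrt{K_k}\big\},
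$$
which do depend on the data. We do not claim that they are empty, only that they are small.

\begin{Lemma}\label{lem:bad}
With probability at least $1-e^{-u}-3\Lambda_0e^{-K/1024}$,
$$
\gamma(B_k)\leq\exp(-K_k/1024)\qquad\mbox{for all }k<k_*.
$$
Here one may take $\Lambda_0=1+\theta^{-1}\log(2+R/\sigma)$. If $\max_j\norm{x_j}_{L_q}\leq\kappa$ with $q>2$, one may take $\Lambda_0=\Lambda_0(\beta,q,\kappa)$.
\end{Lemma}

\proof Split the indices $k<k_*$ into $I=\{k<k_*:r_k\geq\sigma\}$ and $J=\{k<k_*:r_k<\sigma\}$. For all of them, $\sqrt\delta\leq\sqrt{K_k}/64$.

Let $k\in J$ and fix $g$. By convexity and Lemma~\ref{lem:fluct}(a), with probability at least $1-e^{-K_k/2}$,
$$
\rho(Z(\phi_{k,g})/6)\leq\frac12\rho(Z(\phi_{k,g})/3)+\frac12\rho(0)\leq\sqrt\delta+\frac12\sqrt{K_k}\leq\sqrt{K_k}.
$$
By Fubini's theorem, $\E\gamma(B_k)\leq e^{-K_k/2}$, and so $\gamma(B_k)>e^{-K_k/1024}$ with probability at most $e^{-K_k/4}$. The set $J$ consists of consecutive integers, and if $k,k+1\in J$, then
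$$
\frac{K_k}{K_{k+1}}=\Big(1+\frac{\theta\sigma}{(1-\theta)(r_k+\sigma)}\Big)^2\geq1+\theta.
$$
Thus $K_k-K_{k+1}\geq\theta K_*\geq4$, and $\sum_{k\in J}e^{-K_k/4}\leq2e^{-K_*/4}\leq e^{-u}$.

We turn to $I$, which may be infinite. For $k\in I$ we have $K/4\leq K_k\leq K$. By Fubini's theorem and Markov's inequality, it suffices to prove that for each fixed $g$,
\begin{equation}\label{eq:goal}
P\Big(g\in\bigcup_{k\in I}B_k\Big)\leq3\Lambda_0e^{-K/512}.
\end{equation}
We may assume that $\tau_k\rho(g)\leq2r_k$ for some $k\in I$, since otherwise the event is empty. Write $\phi_k=\phi_{k,g}$ and $b=\frac18\sqrt{K/N}$, and note that $b\leq1$ depends only on $\beta$.

We claim that $I$ has a partition, independent of the data, into at most $\Lambda_0$ classes, such that each class $C$ contains an index $l$ for which
\begin{equation}\label{eq:envelope}
H=\sup_{k\in C}|\phi_k-\phi_l|\quad\mbox{satisfies}\quad\E H^2\leq b^2/4.
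\end{equation}
The partition into singletons gives the first value of $\Lambda_0$. For the second, write the argument of $\psi$ in $\phi_k$ as $\inr{X,y_k}+\xi'/M_k$, where
$$
y_k=\frac{x_*-w_k(g)}{M_k},\qquad\xi'=\xi+\inr{X,x_0-x_*}.
$$
The ratio $\omega=\tau_k/M_k$ does not depend on $k$, and $\omega\rho(g)\leq2/L\leq1$. In the notation of Lemma~\ref{lem:path}, $y_k=-\omega h_{\tau_k}$. Hence $\norm{y_k-y_l}_2^2\leq|p_k-p_l|$ with $p_k=\omega^2p(\tau_k)\in[0,1]$. The numbers $p_k'=\E|\xi'|/M_k$ also lie in $[0,1]$, because $\E|\xi'|\leq\sigma+\eta\leq M_k$. Classify $k\in I$ according to the position of $(p_k,p_k')$ in a grid of rectangles with sides $\eps^2$ and $\eps$. As $\psi$ is $1$-Lipschitz and $H\leq2$, Lemma~\ref{lem:chain} shows that in each class
$$
\E H^2\leq2\E H\leq2\big(c(q)\sqrt q\,\kappa+1\big)\eps.
$$
A suitable $\eps=\eps(\beta,q,\kappa)$ gives \eqref{eq:envelope} with $\Lambda_0=\lceil\eps^{-2}\rceil\lceil\eps^{-1}\rceil$, which proves the claim.

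Fix a class $C$. Since $0\leq H^2/4\leq1$, we have $\E\exp(H^2/4)\leq\exp((e-1)b^2/16)$. It follows that
\begin{equation}\label{eq:emp}
\frac1N\sum_{i=1}^N(H^{(i)})^2\leq b^2
\end{equation}
with probability at least $1-e^{-Nb^2/8}=1-e^{-K/512}$. By Lemma~\ref{lem:fluct}(a), $\rho(Z(\phi_l)/3)\leq\sqrt\delta+\sqrt K/4$ with probability at least $1-e^{-K/32}$. So with probability at least $1-3\Lambda_0e^{-K/512}$, these two estimates hold for every class, and the event of Lemma~\ref{lem:fluct}(b) holds as well.

On that event, let $k\in C$ and put $a_i=(\phi_k^{(i)}-\phi_l^{(i)})/\sqrt N$. Then $\norm{a}_2\leq b$ by \eqref{eq:emp}, and
$$
\frac{Z(\phi_k)}6=\frac12\cdot\frac{Z(\phi_l)}3+\frac12\cdot\frac13\sum_{i=1}^Na_iS_i-\frac{\sqrt N}6\,\E\big[(\phi_k-\phi_l)S\big].
$$
The coordinates of $S$ are orthonormal in $L_2$, so Bessel's inequality and \eqref{eq:envelope} give $\norm{\E[(\phi_k-\phi_l)S]}_2\leq b/2$. Since $\rho$ is convex and $1$-Lipschitz,
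$$
\rho(Z(\phi_k)/6)\leq\sqrt\delta+\Big(\frac18+\frac{\sqrt6}{16}+\frac1{96}\Big)\sqrt K\leq\frac{\sqrt K}2\leq\sqrt{K_k}.
$$
Thus $g\notin B_k$ for every $k\in I$, which proves \eqref{eq:goal}.
\endproof

\noindent{\bf Proof of Theorem A.}\ \ Condition on $(X_i,S_i,\xi_i)_{i=1}^N$ in the event of Lemma~\ref{lem:bad}. We show by induction that, with high probability with respect to the vectors $G_{k,l}$,
\begin{equation}\label{eq:induction}
\norm{v_k-x_*}_2\leq r_k\qquad\mbox{for every finite }k\leq k_*.
\end{equation}
This holds for $k=0$. Let $k<k_*$, condition also on $v_k$, and assume that $\norm{v_k-x_*}_2\leq r_k$. Consider one term of the average \eqref{eq:v}, with gaussian vector $G$. Put $a=(v_k-x_*)/\tau_k$ and $g=G+a$. Then
$$
P_{\tau_k}(v_k+\tau_kG)=w_k(g),\qquad\tau_k\rho(g)\leq r_k+\tau_k\rho(G).
$$
Moreover, $r_k^2/\tau_k^2=K_k/4096\geq(\delta+u)/\theta^2$. Hence $\tau_k\sqrt\delta\leq\theta r_k$, and $P(\tau_k\rho(G)>r_k)\leq\theta^2$. By \eqref{eq:shift},
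$$
P(g\in B_k)\leq\exp\Big(-\frac{K_k}{2048}+\frac{K_k}{8192}\Big)\leq\exp(-1/\theta^2)\leq\theta^2.
$$

Suppose that $\tau_k\rho(G)\leq r_k$ and $g\notin B_k$. Then $\tau_k\rho(g)\leq2r_k$, and therefore
$$
\lambda_k\rho(Z(\phi_{k,g})/6)\leq\lambda_k\sqrt{K_k}=\theta r_k.
$$
Let $h=x_0-w_k(g)$. By \eqref{eq:prox}, $\norm{h}_2\leq\tau_k\rho(g)+\eta\leq3r_k$, so Lemma~\ref{lem:mean} applies with $M=M_k$. With $\mu$ as in that lemma, the argument of $P_{\lambda_k}$ in $U_k(w_k(g))$ equals
$$
x_*+\big[(x_0-x_*)-(h-\mu)\big]+\lambda_kZ(\phi_{k,g})/6.
$$
Using \eqref{eq:prox} again, together with $\eta\leq\theta r_k$,
$$
\norm{U_k(w_k(g))-x_*}_2\leq(1-\beta/2)\big(r_k+\tau_k\rho(G)\big)+3\theta r_k.
$$

The point $x_*$ lies in $v_k+r_kB_2^n$. Thus $\Pi_k$ does not increase the distance to $x_*$, and $D=\norm{\Pi_kU_k(w_k(g))-x_*}_2$ is at most $2r_k$ for every value of $G$. Consequently,
$$
\E_GD\leq(1-\beta/2)r_k+\theta r_k+3\theta r_k+2\theta^2\cdot2r_k\leq(1-2\theta)r_k,
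$$
where we used $\beta/2=7\theta$ and $4\theta\leq1$. By the triangle inequality, $\norm{v_{k+1}-x_*}_2$ is at most the mean of $m_k$ independent copies of $D$. By Hoeffding's inequality, that mean exceeds $(1-\theta)r_k=r_{k+1}$ with probability at most $\exp(-m_k\theta^2/2)\leq e^{-N-k-1}$. Summing over $k$, \eqref{eq:induction} holds with conditional probability at least $1-e^{-N}$.

Assume that \eqref{eq:induction} holds. If $k_*=\infty$, then $\eta=0$ and $\hat x=x_*=x_0$. Otherwise, either $r_{k_*}<\eta/\theta$ or $K_{k_*}<K_*\leq K/4$. In the latter case $r_{k_*}<\sigma$, and so $r_{k_*}\leq2\sigma\sqrt{K_*/K}$. By \eqref{eq:limit},
$$
\norm{\hat x-x_0}_2\leq\eta+\Big(1+\frac1\theta\Big)\Big(\frac\eta\theta+2\sigma\sqrt{\frac{K_*}K}\Big).
$$
This is the required estimate. It fails with probability at most $e^{-u}+4\Lambda_0e^{-K/1024}$. The last assertion of the theorem is the case $x_*=x_0$, $\sigma=0$ and $u=N/2c_0$.
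\endproof

Finally, we justify the remark on the scale of $f$. More precise comparisons of this type, under additional assumptions, appear in \cite{ALMT,FM}.

\begin{Lemma}\label{lem:tuning}
Let $f:\R^n\to\R$ be convex, assume that $x_0$ does not minimize $f$, and let $\delta_0=\E\dist^2(G,{\rm cone}(\partial f(x_0)))$ be the statistical dimension of the descent cone at $x_0$. There is an integer $j$ for which $\delta(2^jf,x_0)\leq c(\delta_0+1)$, where $c$ is an absolute constant.
\end{Lemma}

\proof The set $D=\partial f(x_0)$ is compact and convex, and $0\notin D$. Let $s(G)$ be the smallest $s\geq0$ for which $sD$ contains the projection of $G$ onto ${\rm cone}(D)$, and let $\lambda$ be a median of $s(G)$. Put $C_-=\bigcup_{0\leq s\leq\lambda}sD$ and $C_+=\bigcup_{s\geq\lambda}sD$. Each of the $1$-Lipschitz functions $\dist(G,C_\pm)$ is at most $2\sqrt{\delta_0}$ with probability at least $1/4$. By the gaussian Poincar\'e inequality, $\E\dist^2(G,C_\pm)\lesssim\delta_0+1$.

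Since $D$ is convex, any segment from $C_-$ to $C_+$ meets $\lambda D$. Hence $\dist(G,\lambda D)\leq\max_\pm\dist(G,C_\pm)$, and $\E\dist^2(G,\lambda D)\lesssim\del_0+1$. By continuity we may assume that $\lambda>0$. For $1\leq t\leq2$ we have $\dist(G,t\lambda D)=t\dist(G/t,\lambda D)$ and $G/t\preceq G$. Thus rounding $\lambda$ up to a power of two costs at most a factor of $4$.
\endproof

If there is no noise and $j$ is only known to belong to a list of $m$ integers, one may run the procedure for each of them and keep an output that agrees with $N'$ further measurements. As $P(x_l\neq0)\geq\beta^2$ for every $l$, a fixed vector other than $x_0$ agrees with one measurement with probability at most $1-\beta^2/2$. The additional probability of failure is therefore at most $m\exp(-\beta^2N'/2)$.

\section{Proof of Theorem~B}\label{sec:B}

We place many points along a segment and perturb them by vectors that are tiny in $\ell_2$ but large in $\ell_\alpha$. The gaussian complexity is unaffected by the perturbations, while the measurements are dominated by them.

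The parameters $B>0$ and $M,m\in\mathbb N$ will be chosen in this order. Let $J_1=\{1,\ldots,M\}$, $J_2=\{2M+1,\ldots,3M\}$ and $n=1+2Mm$. Divide the coordinates $2,\ldots,n$ into blocks of size $m$ indexed by $l\in J_1\cup J_2$. Let $v_l$ equal $Bm^{-1/\alpha}$ on the $l$-th block and $0$ elsewhere. Set
$$
s_l=\frac l{3M},\qquad t_l=s_le_1+v_l,\qquad T=\{t_l:l\in J_1\cup J_2\}.
$$
The common Euclidean norm $\eps=Bm^{1/2-1/\alpha}$ of the vectors $v_l$ tends to $0$ as $m\to\infty$. The points $t_l$ are affinely independent. Let $f$ be affine on ${\rm conv}(T)$ with $f(t_l)=s_l^2$, and infinite elsewhere.

A vector $y$ belongs to $\partial f(t_l)$ if and only if $\inr{y,t_j-t_l}\leq s_j^2-s_l^2$ for every $j$. When $y_1=2s_l$, this reads $\inr{y,v_j-v_l}\leq(s_j-s_l)^2$, and it holds if $|\inr{y,v_j}|\leq1/(18M^2)$ for all $j$. We obtain such a $y$ from $G$ by changing its first coordinate and clipping its components along the orthonormal vectors $v_j/\eps$. Thus, with $g$ a standard gaussian variable,
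$$
\delta(f,t_l)\leq\E(g-2s_l)^2+2M\,\E\Big(|g|-\frac1{18M^2\eps}\Big)_+^2.
$$
The first term is at most $5$. So for any $B$ and $M$, a sufficiently large $m$ ensures that $\delta(f,t_l)\leq6$ and $T\subset2B_2^n$.

Let $a=(\inr{X_i,e_1})_{i=1}^N$ and $B\zeta_l=(\inr{X_i,v_l})_{i=1}^N$. By stability, $a$ and the $\zeta_l$ are independent copies of a vector $\zeta\in\R^N$ with iid standard $\alpha$-stable coordinates, regardless of $m$. Let $\varphi$ be the density of the noise vector $\Xi=(\xi_i)_{i=1}^N$. If $x_0=t_l$ with $l$ uniformly distributed in $J\in\{J_1,J_2\}$, the conditional density of $(Y_i)_{i=1}^N$ given $\Gamma$ is
$$
p_J=\frac1M\sum_{l\in J}\varphi(\cdot-s_la-B\zeta_l).
$$
Let $\bar p_J=\E[p_J|a]$, and let $p$ be the density of $B\zeta+\Xi$. If $\nu$ is the density of $\zeta$, then
$$
\E\norm{\bar p_J-p}_{L_1(\R^N)}\leq\E\sup_{0\leq s\leq1}\norm{\nu(\cdot-sa/B)-\nu}_{L_1(\R^N)}.
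$$
By the continuity of translations in $L_1$ and dominated convergence, we may fix $B$ so that the right-hand side is at most $1/9$.

Given $a$, the terms of $p_J$ are independent, and so $\E\norm{p_J-\bar p_J}_{L_2(\R^N)}^2\leq\norm{\varphi}_{L_2(\R^N)}^2/M$. Integrating separately over $AB_2^N$ and its complement, as in the soft covering argument of information theory \cite{Wyner},
\begin{align*}
\E\norm{p_J-\bar p_J}_{L_1(\R^N)}\leq{}&\Big(\frac{{\rm vol}(AB_2^N)}{M}\Big)^{1/2}\norm{\varphi}_{L_2(\R^N)}\\
&+2P\big(\norm{a}_2+B\norm{\zeta}_2+\norm{\Xi}_2>A\big).
\end{align*}
Choose $A$ and then $M$ so that each term is at most $1/9$.

It follows that $\E\norm{p_{J_1}-p_{J_2}}_{L_1(\R^N)}\leq2/3$. In other words, the two laws of the data are at total variation distance at most $1/3$, and every test between them errs with probability at least $1/3$ under one of the two. The test that compares the first coordinate of $\hat x$ with $1/2$ is correct whenever $\norm{\hat x-x_0}_2<1/6$. The theorem follows.
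\endproof

\section{Proof of Theorem~C}\label{sec:C}

{\bf Part (1).} The step \eqref{eq:U} is replaced by rejection sampling. We use the notation of Section~\ref{sec:A} with $x_*=x_0$. Note that \eqref{eq:prox}, \eqref{eq:shift}, \eqref{eq:tail} and Lemmas~\ref{lem:path} and \ref{lem:chain} do not require $X$ to be $\beta$-regular.

By the Paley--Zygmund inequality, there is $\alpha=\alpha(q,\kappa)>0$ with $P(|\inr{X,t}|\geq\norm{t}_2/2)\geq32\alpha$ for all $t$. Redefine
$$
K=\alpha^2N/144,\qquad r_k=2^{-k}R,\qquad\tau_k=r_k/\sqrt K,
$$
and let $w_k(g)=P_{\tau_k}(x_0+\tau_kg)$. Choose $c_0$ so that $K\geq2$ and $\delta\leq\alpha^2K/4$. Consider the score
$$
\ell_k(w)=\frac1N\sum_{i=1}^N\min\big\{1,|Y_i-\inr{X_i,w}|/r_k\big\}.
$$
If $\norm{w-x_0}_2\leq\alpha r_k$ then $\E\ell_k(w)\leq\alpha$, and if $\norm{w-x_0}_2>r_k/4$ then $\E\ell_k(w)\geq4\alpha$.

The procedure starts from $v_0=0$. Given $v_k$, it draws independent candidates $w=P_{\tau_k}(v_k+\tau_kG)$ and accepts those with $\ell_k(w)\leq2\alpha$, until $128(N+k+1)$ have been accepted. It projects these onto $v_k+r_kB_2^n$ and lets $v_{k+1}$ be the mean of the projections. The output is $\hat x=\lim v_k$. A round that never ends counts as a failure.

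Let $B$ be the set of all $g$ such that $\rho(g)\leq5\sqrt K$ and $|\ell_k(w_k(g))-\E\ell_k(w_k(g))|>\alpha$ for some $k$. Fix $g$ with $\rho(g)\leq5\sqrt K$, and put $y_k=(x_0-w_k(g))/r_k$ and $\phi_k=\min\{1,|\inr{X,y_k}|\}$. By Lemma~\ref{lem:path}, $\norm{y_k-y_l}_2^2\leq|p_k-p_l|$ for some numbers $p_k\in[0,25]$. By Lemma~\ref{lem:chain}, the indices split into at most $\Lambda_0=\Lambda_0(q,\kappa)$ classes, each having a representative $l$ for which $H=\sup_k|\phi_k-\phi_l|$ satisfies $\E H\leq\alpha/4$; the supremum is over the class.

By Hoeffding's inequality, outside an event of probability $3e^{-\alpha^2N/8}$, the empirical mean of $\phi_l$ is within $\alpha/4$ of $\E\phi_l$ and that of $H$ is at most $\alpha/2$. In that case the empirical mean of every $\phi_k$ in the class is within $\alpha$ of $\E\phi_k$. Thus $P(g\in B)\leq3\Lambda_0e^{-18K}$, and with probability at least $1-3\Lambda_0e^{-9K}$,
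$$
\gamma(B)\leq e^{-9K}.
$$

Condition on such data, and assume that $\norm{v_k-x_0}_2\leq r_k$. A candidate has the form $w_k(G+a)$ with $\norm{a}_2^2\leq K$. By \eqref{eq:prox}, it is accepted if $G+a$ belongs to $A=\{\rho\leq\alpha\sqrt K\}\setminus B$, and $\gamma(A)\geq1/2$. Applying \eqref{eq:shift} to the set $A-a$ and the shift $-a$, the probability of acceptance is at least $e^{-K}/4$.

On the other hand, a candidate at distance more than $r_k/4$ from $x_0$ can be accepted only if $G+a\in B$ or $\rho(G)>4\sqrt K$. By \eqref{eq:shift} and \eqref{eq:tail}, this has probability at most $2e^{-4K}$. Hence an accepted candidate is that far from $x_0$ with conditional probability at most $8e^{-3K}\leq1/16$. After the projection, its distance to $x_0$ is bounded by $2r_k$ and has mean at most $3r_k/8$. By Hoeffding's inequality, $\norm{v_{k+1}-x_0}_2\leq r_k/2$ with probability at least $1-e^{-N-k-1}$. Summing over $k$ proves (1).

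\vskip0.3cm
\noindent{\bf Part (2).} We construct norms whose proximal maps hide $x_0$, in the manner of the oracle lower bounds of \cite{NY}. By \cite{ABI}, there is a random vector $X\in\{-1,1\}^n$ whose coordinates are $4$-wise independent symmetric signs and whose support $\Omega$ has $O(n^2)$ points. It is isotropic, and $\E\inr{X,t}^4\leq3\norm{t}_2^4$.

Let $b=\sqrt s/2$. For $y\in S^{n-1}$, set
\begin{align*}
D&=\big\{z\in\R^n:\norm{z}_2\leq3\sqrt n,\ \ |\inr{z,\omega}|\leq9b\sqrt n\mbox{ for all }\omega\in\Omega\big\},\\
D_y&=\{z\in D:|\inr{z,y}|\leq b\}.
\end{align*}
Let $f_0$ and $f_y$ be the norms whose dual unit balls are $D$ and $D_y$. Since $by\in D_y$, we have $\partial f_y(y)=\{z\in D:\inr{z,y}=b\}$.

Let $G^\perp$ be the projection of $G$ onto $y^\perp$. For large $n$, with probability at least $1-n^{-2}$,
$$
\norm{G}_2\leq2\sqrt n\quad\mbox{and}\quad\max_{\omega\in\Omega}|\inr{G^\perp,\omega}|\leq4\sqrt{n\log n}\leq8b\sqrt n.
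$$
On that event $G^\perp+by\in\partial f_y(y)$. Using the subgradient $by$ on the complement,
$$
\delta(f_y,y)\leq1+b^2+n^{-1}\big(\E\norm{G}_2^4\big)^{1/2}\leq b^2+3\leq s.
$$

Now let $x_0=y$ be uniformly distributed on $S^{n-1}$, and run the procedure with the proximal maps of $f_0$ in place of those of $f_y$. By Moreau's decomposition \cite{Moreau}, the answer to a query $(\lambda,w)$ is $w-\lambda z$, where $z$ is the projection of $w/\lambda$ onto $D$. Let $z_1,\ldots,z_Q\in D$ be these projections, where $Q\leq e^{s/1000}$, and let $\tilde x$ be the output. All of them are functions of the data and of the internal randomness of the procedure. If $|\inr{z_l,y}|\leq b$ for all $l$, then every $z_l$ is also the projection onto $D_y$. The run with $f_y$ is then identical, and its output is $\tilde x$.

Let $A$ be the matrix with rows $X_1,\ldots,X_N$. Write $y=y'+y''$, with $y'$ in the span of the rows and $y''\in\ker A$. By isotropy, $\E\norm{AA^\top/n-I}_{HS}^2\leq N^2/n$ and $\E\norm{Ay}_2^2=N$. So with probability at least $0.9$,
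$$
AA^\top\geq(n/2)I\quad\mbox{and}\quad\norm{Ay}_2^2\leq20N.
$$
On this event, $\norm{y'}_2^2\leq40N/n\leq1/16$ for large $n$, and for every $z\in D$,
$$
|\inr{z,y'}|=|\inr{Az,(AA^\top)^{-1}Ay}|\leq9b\sqrt{nN}\cdot\frac2n\cdot\sqrt{20N}\leq\frac b2.
$$

Given the data and the internal randomness, $y''$ is uniformly distributed on a sphere of radius at most $1$ in $\ker A$, a space of dimension at least $n/2$. By concentration on the sphere, $|\inr{z_l,y''}|>b/2$ with conditional probability at most $2e^{-b^2/144}=2e^{-s/576}$. Moreover, if $\norm{\tilde x-y}_2<1/2$, then $\tilde x\neq0$ and $\inr{\tilde x/\norm{\tilde x}_2,y}\geq\sqrt3/2$. On the above event this forces $\inr{\tilde x/\norm{\tilde x}_2,y''}\geq1/2$, which has conditional probability at most $2e^{-n/16}$.

Altogether, the run with $f_y$ ends at distance less than $1/2$ from $y$ with probability at most
$$
0.1+2e^{s/1000-s/576}+2e^{-n/16}.
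$$
For large $n$ this is at most $1/2$, because $s\geq\log n$. The bound is an average over $y$, so it holds for some fixed $y$.
\endproof

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{AK} P.~Abdalla and C.~K\"ummerle. Dictionary-sparse recovery from heavy-tailed measurements. arXiv:2101.08298.

\bibitem{ABI} N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. {\it J. Algorithms}, 7, 1986.

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. {\it Inf. Inference}, 3, 2014.

\bibitem{AC} J.-Y. Audibert and O.~Catoni. Robust linear least squares regression. {\it Ann. Statist.}, 39, 2011.

\bibitem{BCS} A.~Banerjee, S.~Chen and V.~Sivakumar. Open problem: restricted eigenvalue condition for heavy tailed designs. In {\it Conference on Learning Theory}, 2015.

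\bibitem{BM} D.~Bartl and S.~Mendelson. Do we really need the Rademacher complexities? Preprint, 2025.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky. The convex geometry of linear inverse problems. {\it Found. Comput. Math.}, 12, 2012.

\bibitem{DLR} S.~Dirksen, G.~Lecu\'e and H.~Rauhut. On the gap between RIP-properties and sparse recovery conditions. arXiv:1504.05073.

\bibitem{Dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In {\it Advances in Neural Information Processing Systems}, 2015.

\bibitem{Eweda} E.~Eweda. Analysis and design of a signed regressor LMS algorithm for stationary and nonstationary adaptive filtering with correlated Gaussian data. {\it IEEE Trans. Circuits Syst.}, 37, 1990.

\bibitem{FWZ} J.~Fan, W.~Wang and Z.~Zhu. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. {\it Ann. Statist.}, 49, 2021.

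\bibitem{FM} R.~Foygel and L.~Mackey. Corrupted sensing: novel guarantees for separating structured signals. {\it IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{FXZT} S.~Fu, H.~Xu, Q.~Zhang and D.~Tao. Restricted eigenvalues beyond Gaussian width: threshold occupancy under heavy tails. arXiv:2609.03504.

\bibitem{GMW} L.~Goldstein, S.~Minsker and X.~Wei. Structured signal recovery from non-linear and heavy-tailed measurements. {\it IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem{LMnote} G.~Lecu\'e and S.~Mendelson. Necessary moment conditions for exact reconstruction via basis pursuit. arXiv:1404.3116.

\bibitem{LM} G.~Lecu\'e and S.~Mendelson. Sparse recovery under weak moment assumptions. {\it J. Eur. Math. Soc.}, 19, 2017.

\bibitem{LMreg} G.~Lecu\'e and S.~Mendelson. Regularization and the small-ball method I: sparse recovery. {\it Ann. Statist.}, 46, 2018.

\bibitem{LT} M.~Ledoux and M.~Talagrand. {\it Probability in Banach Spaces}. Springer, 1991.

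\bibitem{LLC} L.~Liu, T.~Li and C.~Caramanis. High dimensional robust $M$-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237.

\bibitem{Men} S.~Mendelson. On multiplier processes under weak moment assumptions. In {\it Geometric Aspects of Functional Analysis}, Springer, 2017.

\bibitem{MPT} S.~Mendelson, A.~Pajor and N.~Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. {\it Geom. Funct. Anal.}, 17, 2007.

\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. {\it Bull. Soc. Math. France}, 93, 1965.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. {\it Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. {\it Probab. Theory Related Fields}, 166, 2016.

\bibitem{OH} S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising. {\it Found. Comput. Math.}, 16, 2016.

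\bibitem{ORS} S.~Oymak, B.~Recht and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. {\it IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem{OT} S.~Oymak and J.~A. Tropp. Universality laws for randomized dimension reduction, with applications. {\it Inf. Inference}, 7, 2018.

\bibitem{SBR} V.~Sivakumar, A.~Banerjee and P.~Ravikumar. Beyond sub-Gaussian measurements: high-dimensional structured estimation with sub-exponential designs. In {\it Advances in Neural Information Processing Systems}, 2015.

\bibitem{Tropp} J.~A. Tropp. Convex recovery of a structured signal from independent random linear measurements. In {\it Sampling Theory, a Renaissance}, Birkh\"auser, 2015.

\bibitem{Wei} X.~Wei. Structured recovery with heavy-tailed measurements: a thresholding procedure and optimal rates. Preprint, 2018.

\bibitem{Wyner} A.~D. Wyner. The common information of two dependent random variables. {\it IEEE Trans. Inform. Theory}, 21, 1975.

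\end{thebibliography}
\end{footnotesize}

\end{document}
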